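\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\CoP}{\mathrm{CoP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tO}{\tilde{O}}

\title{When Are Raw Noisy Counts Enough for Fair Allocation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A statistical agency can publish raw noisy counts and let each funding program turn them into a feasible allocation. This paper asks whether that practice is as fair as designing a private mechanism for each program. It works under pure differential privacy with two metrics, both in units of entitlement: the spread $\alpha$ of the districts' biases, and their total shortfall, known as the cost of privacy. Fix a privacy budget and a finite list of log-concave funding formulas, and consider $n$ districts with a polynomially bounded population. At every dataset, an explicit post-processing of discrete Laplace counts comes within $\tO(\sqrt n)$ of the local minimax cost of privacy over \emph{all} private mechanisms. A second post-processing exceeds the local minimax $\alpha$ by at most $\tO(1/\sqrt n)$, provided that a constant fraction of the districts is entitled to funds and each formula serves more than $\sqrt n$ districts. Log-concavity is necessary for the first result: for any other nondecreasing formula, at some privacy budget, every post-processing loses $\Omega(n)$ on some dataset. Finally, for proportional allocation with weights in $\{1,2\}$ and $n^{-1/2}\le\epsilon\le1$, the best worst-case $\alpha$ is $\Theta(n/\epsilon)$ when the formula is evaluated on a non-negative release, $\Theta(\sqrt n/\epsilon)$ when a general-purpose release is post-processed, and $\Theta(\log n/\epsilon)$ when the mechanism is tailored to the weights.
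\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{dmns} now protects counts that determine how public money is divided. An allocation computed from noisy counts must be non-negative and must exhaust the budget. These requirements create bias: some districts are overpaid in expectation, at the expense of others.

Zhu, Fioretto, and Van Hentenryck \cite{zfv} formulated the problem of finding the post-processing with the smallest disparity of biases. Its objective depends on the confidential data, so they solved a proxy instead, obtaining a projection onto the simplex. They concluded with a recommendation: agencies should publish unprocessed noisy counts, and each downstream task should do its own post-processing. Two questions remained. What is the optimum of the original problem? And how much fairness does an agency give up by publishing noisy counts, instead of building a mechanism around the funding formula?

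{\em This paper determines the optimum asymptotically, for both fairness metrics of \cite{zfv}, and identifies when raw counts suffice to attain it.} It makes three contributions, all under pure DP.
\begin{enumerate}
\item For log-concave formulas, it gives explicit post-processings of discrete Laplace counts that match, dataset by dataset and up to lower-order additive terms, the local minimax value over all mechanisms with the same privacy budget. The budget and the list of formulas are fixed, and the population is polynomial in the number of districts. The result for the cost of privacy holds for all such data. The result for $\alpha$-fairness requires that a constant fraction of districts be entitled to funds and that each formula serve more than $\sqrt n$ districts.
\item It shows that log-concavity is the exact condition for the cost of privacy. For any other formula, raw counts are far from optimal at some privacy budget.
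\item For proportional allocation with weights in $\{1,2\}$ and $n^{-1/2}\le\epsilon\le1$, it determines the worst-case unfairness of three ways of publishing data. The rates are $n/\epsilon$, $\sqrt n/\epsilon$, and $\log n/\epsilon$, and the lower bounds hold for arbitrary private releases.
\end{enumerate}
The main result is stated in Section~\ref{sec:settings}. Section~\ref{sec:release} treats the worst case, and Sections~\ref{sec:alpha} and~\ref{sec:general} present the optimal mechanisms. Complete proofs are in the Appendix.

\section{Related Work}

Pujol et al.\ \cite{pujol} documented disparities in private Title~I allocations, and Tran et al.\ \cite{tran} formalized them through bias and the cost of privacy. The bias of projections is analyzed in \cite{zvf,zfv}. For one non-negative query, McGlinchey and Mason \cite{mm} showed that non-negative post-processing of Laplace noise is always biased, and they optimized over shifted ramps. Abowd et al.\ \cite{abowd} proved logarithmic error penalties for non-negative releases. Unbiased estimators of functions of noisy counts are developed in \cite{gkkm,calmon,hips,dff}. Those estimators need not be non-negative or respect a budget, but the one in \cite{hips} is a basic tool below.

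Ghosh, Roughgarden, and Sundararajan \cite{grs} proved that, for a single count, every Bayesian consumer with a monotone loss obtains an optimal mechanism by post-processing discrete Laplace noise. Gupte and Sundararajan \cite{gs} characterized the mechanisms obtainable in this way by the three-term inequality that appears below as $Dg\ge0$. Brenner and Nissim \cite{bn} showed that universal optimality in the sense of \cite{grs} fails for histograms. The benchmark used here follows local minimax analysis in privacy \cite{ad} and compound decision theory \cite{robbins}. {\em The present paper differs from this work in proving optimality for bias, over a whole histogram, under a hard budget constraint, and without a prior.}

\section{Preliminaries: Differential Privacy}

A dataset is a vector $x\in\NN^n$ of counts, where $\NN=\{0,1,\dots\}$. Neighboring datasets differ by adding or removing one person. Write $q=e^\epsilon$, and let $(t)_+$ and $(t)_-$ be the positive and negative parts of $t$.

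\begin{definition}
A mechanism $\cM$ is $\epsilon$-DP if $\Pr[\cM(x')\in Y]\le q\Pr[\cM(x)\in Y]$ for all events $Y$ whenever $\|x-x'\|_1=1$.
\end{definition}

\noindent It follows that, for every non-negative function $u$ of the output,
\begin{equation}\label{eq:dp}
\E\,u(\cM(x'))\le q^{\|x-x'\|_1}\,\E\,u(\cM(x)).
\end{equation}
The \emph{raw counts} are $\tx=x+\eta$, where the $\eta_i$ are independent and $\Pr[\eta_i=j]=\frac{q-1}{q+1}q^{-|j|}$. This is the discrete Laplace mechanism, and it is $\epsilon$-DP. For $g:\ZZ\to\mathbb R$, define
\[
Dg(y)=\frac{(q+q^{-1})\,g(y)-g(y-1)-g(y+1)}{q+q^{-1}-2}.
\]
The operator $D$ maps the noise distribution to the point mass at $0$. Hence, for $g$ of polynomial growth (see \cite[Theorem 1]{hips}),
\begin{equation}\label{eq:debias}
\E\,Dg(a+\eta_1)=g(a)\qquad(a\in\ZZ).
\end{equation}
For the same reason, if $g(a)=\E\,u(a+\eta_1)$ with $u$ bounded, then $Dg=u$.

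\section{Settings and Goals}\label{sec:settings}

A \emph{formula} is a nondecreasing function $f:\NN\to\{0\}\cup[1,\infty)$ that has bounded increments and is not identically zero. The restriction on its range only fixes a unit. Set $f(a)=f(0)$ for $a<0$. The formula is \emph{log-concave} if $f(a)^2\ge f(a-1)f(a+1)$ for all $a\ge1$.

The $n$ districts are divided into $k$ public classes, each with its own formula. District $i$ uses the formula $f_i$ of its class and has \emph{entitlement} $f_i(x_i)$. Its lawful share of the budget is $f_i(x_i)/S(x)$, where $S(x)=\sum_if_i(x_i)$. An allocation mechanism $\cM$ outputs a point of the probability simplex. Its biases, in units of entitlement, are
\[
\cB_i(\cM,x)=S(x)\,\E[\cM(x)_i]-f_i(x_i).
\]
They sum to zero. A post-processing $\pi$ is identified with the mechanism $x\mapsto\pi(\tx)$.

\begin{definition}[Fairness metrics \cite{tran,zfv}]
The \emph{fairness bound} and the \emph{cost of privacy} are
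\[
\alpha(\cM,x)=\max_i\cB_i-\min_i\cB_i,\qquad
\CoP(\cM,x)=\sum_i(\cB_i)_-=\sum_i(\cB_i)_+ .
\]
\end{definition}

\noindent These are the metrics of \cite{zfv} when the budget is $S(x)$.

At a single dataset, the constant map that outputs the lawful shares has no bias. A meaningful benchmark must therefore ask a mechanism to work on similar datasets too.

\begin{definition}[Local minimax value]
Let $\cN(x)$ consist of the datasets obtained from $x$ by permuting counts within classes and then changing at most $\sqrt n\log^2n$ counts. For $\mathcal L\in\{\alpha,\CoP\}$, let
\[
\OPT_{\mathcal L}(x)=\inf_{\cM}\ \sup_{x'\in\cN(x)}\mathcal L(\cM,x'),
\]
where $\cM$ ranges over all $\epsilon$-DP allocation mechanisms.
\end{definition}

\noindent The competitor may be designed with knowledge of $x$ and of the formulas. It need not add noise to the counts, and its variance is unrestricted.

\paragraph{Conventions.} Except in Theorem~\ref{thm:hier} and its proof, the following are fixed: $\epsilon$, the list of $k$ formulas, a constant $\delta\in(0,1]$, and an exponent $d\ge2$. The dataset $x$ satisfies $\|x\|_1\le n^d$, and $n$ is sufficiently large. Hidden constants depend only on the fixed quantities, and $\tO$ also hides powers of $\log n$. The number $W\ge1$ bounds the increments of the formulas. A dataset is \emph{dense} if at least $\delta n$ districts have a positive entitlement.

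\begin{theorem}[Main result]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] If all formulas are log-concave, one post-processing $\pi_{\CoP}$ of the raw counts satisfies, for every $x$,
\[\CoP(\pi_{\CoP},x)\le\OPT_{\CoP}(x)+\tO(\sqrt n).\]
\item[(b)] If moreover every class has more than $\sqrt n$ districts, one post-processing $\pi_\alpha$ of the raw counts satisfies, for every dense $x$,
\[\alpha(\pi_\alpha,x)\le\OPT_\alpha(x)+\tO(1/\sqrt n).\]
\item[(c)] If all districts use one formula that is not log-concave, there is an $\epsilon>0$ for which every post-processing $\pi$ of the raw counts has, at some dense $x$,
\[\CoP(\pi,x)\ge\OPT_{\CoP}(x)+\Omega(n).\]
\end{enumerate}
\end{theorem}

\noindent The two benchmarks can be as large as $\Omega(n)$ and $\Omega(1)$, respectively (Example~\ref{ex:01}). The errors in (a) and (b) are smaller by a factor of about $\sqrt n$.

\section{Motivating Applications}

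\paragraph{Funding formulas.} The Title~I model of \cite{zfv} uses $f(a)=\omega a$, where $\omega$ is a public expenditure weight. This formula is log-concave. It remains so with an eligibility threshold, $\omega a\,\mathbf 1\{a\ge t\}$, with a cap, $\min\{\omega a,t\}$, or with a base grant, $t+\omega a$. A guaranteed minimum, $\max\{a,t\}$ with an integer $t\ge1$, is not log-concave. Theorem~\ref{thm:main} thus separates provisions that look alike in a statute.

\paragraph{Existing mechanisms.} Two mechanisms are compared in \cite{zfv}. The baseline (BL) evaluates the formula on $(\tx)_+$. Projection onto the simplex (PoS) returns the feasible allocation closest in $\ell_2$ to the noisy shares. Both are applied here to the raw counts. Although PoS optimizes the proxy objective of \cite{zfv}, it can be far from optimal for the true one.

\begin{example}\label{ex:pos}
Let $f(a)=a$, and let half of the counts be $0$ and the other half be $n$. The cost of privacy is $\Omega(n)$ for PoS and $\tO(\sqrt n)$ for $\pi_{\CoP}$.
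\end{example}

\section{Unfairness in Data Release}\label{sec:release}

This section considers the formulas $f_i(a)=\omega_ia$ with $\omega\in\{1,2\}^n$, and three ways of organizing a private allocation.
\begin{itemize}
\item \emph{Plug-in.} An $\epsilon$-DP mechanism that does not depend on $\omega$ releases a nonzero, non-negative vector. The formula is evaluated on that vector.
\item \emph{General-purpose.} An $\epsilon$-DP mechanism that does not depend on $\omega$ releases an arbitrary object. Any post-processing, which may depend on $\omega$, turns it into an allocation.
\item \emph{Tailored.} The entire $\epsilon$-DP mechanism may depend on $\omega$.
\end{itemize}

\begin{theorem}\label{thm:hier}
Let $n$ be sufficiently large and $n^{-1/2}\le\epsilon\le1$. Up to absolute constants, the smallest achievable value of $\sup_\omega\sup_{x\in\NN^n}\alpha$ is
\[
\frac n\epsilon\ \ \text{(plug-in)},\qquad
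\frac{\sqrt n}\epsilon\ \ \text{(general-purpose)},\qquad
\frac{\log n}\epsilon\ \ \text{(tailored)}.
\]
The first rate is attained by BL and the second by PoS.
\end{theorem}

The first gap justifies the recommendation of \cite{zfv} in the worst case: no non-negative release, however it is produced, can be plugged in as fairly as raw counts can be post-processed. The second gap shows that Theorem~\ref{thm:main}(b) has no analogue for all datasets and weights, whatever is released. The datasets responsible for that gap are sparse.

The logarithmic lower bound is a standard packing argument, as in \cite{abowd}. The $\sqrt n$ lower bound adapts an idea of McGregor et al.\ \cite{mcg}: given a private release, each input bit remains nearly as unpredictable as before. A moment bound on a likelihood ratio turns this into a statement about bias, with no assumption on variance.

\section{Mechanisms for Downstream Decisions}\label{sec:alpha}

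By \eqref{eq:dp}, privacy allows an expected payment to grow by at most a factor $q$ per person. Non-negative payments computed from a raw count obey the stronger condition $Dg\ge0$. The key lemma shows that the stronger condition costs nothing when the target is log-concave.

For $h:\NN\to[0,\infty)$ with bounded increments and $A\in[0,\infty]$, define on $\ZZ$
\[
h^*(a)=\max_{b\in\NN,\ b\ge a}q^{a-b}h(b),\qquad h_A(a)=\min\{Aq^a,\,h^*(a)\}.
\]
The envelope $h^*$ is a one-sided form of the smooth upper bound of \cite{nrs}.

\begin{lemma}\label{lem:env}
Let $h:\NN\to[0,\infty)$ be nondecreasing and log-concave, with increments at most $W$.
\begin{enumerate}
\item[(i)] There is an $m\in\NN$ such that $h^*(a)=q^{a-m}h(m)$ for $a\le m$ and $h^*(a)=h(a)$ for $a\ge m$.
\item[(ii)] On $\NN$, $0\le h^*-h\le\max_{j\in\NN}Wjq^{-j}$. Moreover, $h^*(a)=h(a)$ if $h(a)\ge W/(q-1)$.
\item[(iii)] $Dh_A\ge0$ for every $A\in[0,\infty]$.
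\item[(iv)] Let $g:\NN\to[0,\infty)$ satisfy $g(a+1)\le qg(a)$ for all $a$, and let $A=\max_{b\in\NN}q^{-b}\min\{g(b),h(b)\}$. Then $h_A(a)$ lies between $g(a)$ and $h(a)$ for every $a\in\NN$.
\end{enumerate}
\end{lemma}

Assume for the rest of this section that the formulas are log-concave. Then $(f_i-T)_+$ is log-concave for every $T\ge0$ (Appendix~\ref{app:env}). Define
\[
G_{i,T}=\big((f_i-T)_+\big)^*\quad(T\ge0),\qquad G_{i,T}=G_{i,0}-T\quad(T<0).
\]
For $T\ge0$, this is the cheapest expected payment schedule that respects the growth constraint and never underpays by more than $T$. Its excess over the budget is
\[
F_x(T)=\sum_i\big(G_{i,T}(x_i)-f_i(x_i)\big).
\]

\begin{lemma}\label{lem:root}
There are constants $T_0,c>0$ such that, for every dense $x$, the nonincreasing function $F_x$ has a unique zero $T^*$, this zero lies in $[0,T_0-c]$, and $|F_x(T)|\ge cn|T-T^*|$ for all $T\le T_0$.
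\end{lemma}

\noindent The optimal unfairness is governed by
\[
\alpha^*(x)=\max_i\gamma_i(T^*),\qquad\text{where }\gamma_i(T)=G_{i,T}(x_i)-f_i(x_i)+T\ge0 .
\]

\begin{definition}[Mechanism $\pi_\alpha$]
Let $s_i(a)=\operatorname{Var}Df_i(a+\eta_1)$, and compute
\[
\hat S=\sum_iDf_i(\tx_i),\qquad \hat s=\sum_iDs_i(\tx_i),\qquad S'=\hat S+\hat s/\hat S .
\]
Let $\hat T$ be the smallest solution of $\sum_iDG_{i,T}(\tx_i)=S'$. District $i$ receives the share $DG_{i,\hat T}(\tx_i)/S'$. If $\hat S\le0$ or $S'\le0$, the output is uniform.
\end{definition}

The sum defining $\hat T$ is continuous in $T$, with limits $\infty$ and $0$ as $T\to-\infty$ and $T\to\infty$, so $\hat T$ exists. The shares are non-negative by Lemma~\ref{lem:env}(iii). The term $\hat s/\hat S$ is a classical correction for ratio estimators \cite{tin}, and it protects very large districts.

For $f_i(a)=\omega_ia$ and $\hat T\ge0$, the rule is a hard threshold at $m_i=\lceil\hat T/\omega_i+1/(q-1)\rceil$. Before normalization, it pays $\omega_i\tx_i-\hat T$ if $\tx_i>m_i$ and nothing if $\tx_i<m_i$. By comparison, PoS pays the soft threshold $(\omega_i\tx_i-T)_+$.

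\begin{theorem}\label{thm:alpha}
Let the formulas be log-concave and let $x$ be dense.
\begin{enumerate}
\item[(i)] $\cB_i(\pi_\alpha,x)=\gamma_i(T^*)-T^*+\tO(1/\sqrt n)$ for all $i$. In particular, $\alpha(\pi_\alpha,x)\le\alpha^*(x)+\tO(1/\sqrt n)$.
\item[(ii)] Let $r\le\sqrt n$ be a positive integer, and suppose that every class has more than $r$ districts. For every $\epsilon$-DP allocation mechanism $\cM$, some $x'$ differing from $x$ in at most $2r$ counts has $\alpha(\cM,x')\ge\alpha^*(x)-O(1/r)$.
\end{enumerate}
\end{theorem}

\noindent Taking $r=\lfloor\sqrt n\rfloor$ gives Theorem~\ref{thm:main}(b). Part (ii) says more. It uses no permutations, and a mechanism cannot beat $\alpha^*(x)$ by a constant even on the datasets that differ from $x$ in a suitable constant number of counts.

\section{Generalizations}\label{sec:general}

\paragraph{Cost of privacy.} For this metric the parameter $A$ replaces the shift $T$, and density is not needed. Let the formulas be log-concave. For $A\in[1/n,\infty]^k$ and a district $i$ of class $c$, put $g_i^A=(f_i)_{A_c}$. There is an integer $L=O(\log n)$ such that $g_i^A(a)=f_i(a)$ for all such $A$ and all $a\ge L$. Consequently $|g_i^A-f_i|=O(L)$ on $\ZZ$. Define the total underpayment, the total overpayment, and their best balance:
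\begin{gather*}
U(A)=\sum_i\big(g_i^A(x_i)-f_i(x_i)\big)_-,\qquad V(A)=\sum_i\big(g_i^A(x_i)-f_i(x_i)\big)_+,\\
c^*(x)=\min_{A\in[1/n,\infty]^k}\max\{U(A),V(A)\}.
\end{gather*}
Let $n_{c,a}$ be the number of districts of class $c$ with count $a$. Both $U(A)$ and $V(A)$ are linear in the $kL$ numbers $n_{c,a}$ with $a<L$, with coefficients $O(L)$.

\begin{definition}[Mechanism $\pi_{\CoP}$]
Split the districts into two halves by independent fair coins. For each half $e\in\{1,2\}$, let $\hat n^e_{c,a}$ be the sum of $D\mathbf 1_{\{a\}}(\tx_i)$ over its districts of class $c$. Let $\hat A^e\in[1/n,\infty]^k$ minimize $\max\{U,V\}$ computed with $\hat n^e_{c,a}$ in place of $n_{c,a}$. For each district $i$ in the \emph{other} half, set $w_i=Dg_i^{\hat A^e}(\tx_i)\ge0$. Output $w/\|w\|_1$, or the uniform allocation if $w=0$.
\end{definition}

\begin{theorem}\label{thm:cop}
If the formulas are log-concave, then for every $x$,
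\[
\CoP(\pi_{\CoP},x)\le c^*(x)+O(\sqrt n\log^2n)\qquad\text{and}\qquad
|\OPT_{\CoP}(x)-c^*(x)|=\tO(\sqrt n).
\]
\end{theorem}

\noindent This gives Theorem~\ref{thm:main}(a). It also lets an agency compute, up to the stated error, the shortfall that privacy itself imposes.

\begin{example}\label{ex:01}
Let $f(a)=a$, with half of the counts $0$ and half $1$. Every schedule above has $g(1)\le qg(0)$. It follows that $c^*(x)=n/(2(q+1))$, attained at $A=1/(q+1)$, and that $\alpha^*(x)\ge1/(q+1)$.
\end{example}

\paragraph{Other metrics.} If the counts are independent and the budget need only hold on average, Lemma~\ref{lem:env} gives an exact statement for all convex losses at once.

\begin{proposition}\label{prop:convex}
Let the counts $X_1,\dots,X_n$ be independent and finitely supported. Let $\cM$ be an $\epsilon$-DP mechanism with non-negative, integrable payments, and let $g(a)$ be the expected payment to district $i$ when $X_i$ is set to $a$. If $f_i$ is concave, there is a non-negative function of $\tx_i$ whose conditional mean $\bar g(X_i)$ satisfies $\E\bar g(X_i)=\E g(X_i)$ and, for every convex $\varphi:\mathbb R\to\mathbb R$,
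\[
\E\,\varphi\big(\bar g(X_i)-f_i(X_i)\big)\le\E\,\varphi\big(g(X_i)-f_i(X_i)\big).
\]
\end{proposition}

\section{Discussion and Conclusion}

Under the hypotheses of Theorem~\ref{thm:main}(a,b), one table of raw counts serves every log-concave formula asymptotically as well as a mechanism built for that formula with the whole privacy budget. The unfairness that remains is due to privacy and feasibility, and it has the explicit values $\alpha^*$ and $c^*$. Direct access to the data does help in two situations: for the cost of privacy under formulas that are not log-concave, and for $\alpha$-fairness on sparse data.

These results have limits. The instance-wise bounds are asymptotic in $n$, with constants that depend on $\epsilon$, and the mechanisms optimize bias rather than variance. The necessity of log-concavity is proved only for the cost of privacy. Gaussian noise and exactly published totals are not covered.

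\begin{thebibliography}{99}\small
\bibitem{abowd} J.~Abowd et al. An uncertainty principle is a price of privacy-preserving microdata. NeurIPS, 2021.
\bibitem{ad} H.~Asi and J.~Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.
\bibitem{bn} H.~Brenner and K.~Nissim. Impossibility of differentially private universally optimal mechanisms. FOCS, 2010.
\bibitem{calmon} F.~Calmon, E.~Du, C.~Dwork, B.~Finley, and G.~Franguridi. Debiasing functions of private statistics in postprocessing. FORC, 2025.
\bibitem{dff} E.~Du, B.~Finley, and G.~Franguridi. Debiasing functions of multiple private statistics in postprocessing. arXiv:2612.07928, 2026.
\bibitem{dmns} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{gkkm} B.~Ghazi, P.~Kamath, R.~Kumar, and P.~Manurangsi. Anonymized histograms in intermediate privacy models. NeurIPS, 2022.
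\bibitem{grs} A.~Ghosh, T.~Roughgarden, and M.~Sundararajan. Universally utility-maximizing privacy mechanisms. STOC, 2009.
\bibitem{gs} M.~Gupte and M.~Sundararajan. Universally optimal privacy mechanisms for minimax agents. PODS, 2010.
\bibitem{hips} Q.~Hillebrand, J.~Imola, R.~Pagh, and S.~Sejer. Privacy by postprocessing the discrete Laplace mechanism. arXiv:2605.06502, 2026.
\bibitem{mm} A.~McGlinchey and O.~Mason. Observations on the bias of nonnegative mechanisms for differential privacy. arXiv:2101.02957, 2021.
\bibitem{mcg} A.~McGregor, I.~Mironov, T.~Pitassi, O.~Reingold, K.~Talwar, and S.~Vadhan. The limits of two-party differential privacy. FOCS, 2010.
\bibitem{nrs} K.~Nissim, S.~Raskhodnikova, and A.~Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.
\bibitem{pujol} D.~Pujol, R.~McKenna, S.~Kuppam, M.~Hay, A.~Machanavajjhala, and G.~Miklau. Fair decision making using privacy-protected data. FAT*, 2020.
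\bibitem{robbins} H.~Robbins. Asymptotically subminimax solutions of compound statistical decision problems. Second Berkeley Symposium, 1951.
\bibitem{tin} M.~Tin. Comparison of some ratio estimators. Journal of the American Statistical Association, 1965.
\bibitem{tran} C.~Tran, F.~Fioretto, P.~Van Hentenryck, and Z.~Yao. Decision making with differential privacy under a fairness lens. IJCAI, 2021.
\bibitem{zfv} K.~Zhu, F.~Fioretto, and P.~Van Hentenryck. Post-processing of differentially private data: A fairness perspective. IJCAI, 2022. arXiv:2201.09425.
\bibitem{zvf} K.~Zhu, P.~Van Hentenryck, and F.~Fioretto. Bias and variance of post-processing in differential privacy. AAAI, 2021.
\end{thebibliography}

\appendix
\section{Missing Proofs}

Throughout, $\mu_i(x)=\E[\cM(x)_i]$, and $v$ denotes the output allocation. Since the biases sum to zero, $|\cB_i|\le\alpha$ for every $i$.

\subsection{Auxiliary Lemmas}\label{app:env}

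First, $(f-T)_+$ is log-concave when $f$ is a log-concave formula and $T\ge0$. The required inequality is trivial if $f(a-1)\le T$. Otherwise, by the AM--GM inequality,
\[
(f(a-1)-T)(f(a+1)-T)\le\big(\sqrt{f(a-1)f(a+1)}-T\big)^2\le(f(a)-T)^2 .
\]

\begin{proof}[Proof of Lemma~\ref{lem:env}]
All claims are trivial for $h\equiv0$, so assume otherwise.

(i) The support of $h$ is a half-line. On it, the ratio $h(a+1)/h(a)$ is nonincreasing, and it is eventually at most $q$ because $h$ grows at most linearly. Let $m$ be the first point of the support where the ratio is at most $q$. Then $q^{-b}h(b)$ is nondecreasing up to $m$ and nonincreasing afterwards, which gives (i).

(ii) Use $h(a+j)\le h(a)+Wj$. If $h(a)\ge W/(q-1)$, then $h(a)+Wj\le h(a)(1+j(q-1))\le q^jh(a)$.

(iii) The operator $D$ annihilates $a\mapsto q^a$, so $Dh^*(y)=0$ for $y<m$. At $y=m$, one has $h^*(m-1)=h(m)/q$ and $h^*(m+1)\le qh(m)$, so $Dh^*(m)\ge0$. For $y>m$, let $\rho=h(y)/h(y-1)\in[1,q]$. Log-concavity gives
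\[h(y-1)+h(y+1)\le(\rho^{-1}+\rho)h(y)\le(q^{-1}+q)h(y).\]
Thus $Dh^*\ge0$. At any point, $h_A$ equals one of the functions $Aq^a$ and $h^*$, and it is at most that function at the two neighboring points. Hence $Dh_A\ge0$.

(iv) Since $Aq^a\ge\min\{g(a),h(a)\}$ and $h^*\ge h$, one has $h_A\ge\min\{g,h\}$. It remains to show $h_A\le\max\{g,h\}$. For $a\ge m$, $h_A(a)\le h^*(a)=h(a)$. Let $a<m$, and let $b$ attain the maximum defining $A$. If $b\ge a$, then $A\le q^{-b}g(b)\le q^{-a}g(a)$. If $b<a$, then $A\le q^{-b}h(b)\le q^{-a}h(a)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
Each $G_{i,T}(a)$ is nonincreasing and $1$-Lipschitz in $T$. It is convex for $T\ge0$, as a maximum of convex functions. Also $F_x(0)\ge0$. For $a\in\NN$ and $T\ge0$,
\[
G_{i,T}(a)\le(f_i(a)-1)_++\max_{j\in\NN}q^{-j}(Wj+1-T)_+ .
\]
Choose $T_0\ge1$ so that the last term is at most $\delta/2$. At least $\delta n$ districts have $f_i(x_i)\ge1$, so $F_x(T_0)\le-\delta n/2$. As $F_x$ is $n$-Lipschitz, it has a zero $T^*\in[0,T_0-\delta/2]$.

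Put $c=\delta/(2T_0)$. The line through the graph of $F_x$ at $T^*$ and $T_0$ has slope at most $-cn$. By convexity, $F_x$ lies below this line on $[T^*,T_0]$ and above it on $[0,T^*]$. For $T<0$, the slope of $F_x$ is $-n$. This proves the inequality, and uniqueness follows by monotonicity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alpha}}

By Lemma~\ref{lem:env}(ii), $G_{i,T}-f_i$ is uniformly bounded on $\ZZ$ when $T$ lies in a bounded interval. In particular, $\alpha^*(x)=O(1)$. Each $\gamma_i$ is nondecreasing and $1$-Lipschitz. Also, $Df_i-f_i$ and $s_i$ are bounded.

\paragraph{Part (i).} Write $S=S(x)$, so that $\delta n\le S=O(n^d)$. Let $Z=\hat S-S$, $w_i(T)=DG_{i,T}(\tx_i)$, and $\tau=\sqrt{\log n/n}$. By \eqref{eq:debias}, $Z$ is a sum of independent, centered, uniformly sub-exponential variables, and $\E\hat s=\E Z^2$. Moreover, $|\hat s|=O(n)$ always.

For $T\in[0,T_0]$, the variables $w_i(T)-Df_i(\tx_i)$ are independent, bounded, and $O(1)$-Lipschitz in $T$. Their means sum to $F_x(T)$. Apply Hoeffding's inequality on a grid of mesh $1/n$, and apply Bernstein's inequality to $Z$. This gives an event $\cG$ of probability at least $1-n^{-2d-2}$ on which
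\[
|Z|=O(n\tau),\qquad \sup_{T\le T_0}\Big|\sum_iw_i(T)-\hat S-F_x(T)\Big|=O(n\tau).
\]
Negative $T$ are covered because the expression inside the supremum is constant for $T\le0$.

On $\cG$, $\hat S\ge S/2$ and $S'=\hat S+O(1)>0$. By Lemma~\ref{lem:root}, for a large constant $C$, the difference $\sum_iw_i(T)-S'$ is positive for all $T\le T^*-C\tau$ and negative at $T^*+C\tau$. Hence $|\hat T-T^*|\le C\tau$.

Let $R=S/S'$. On $\cG$, $R=1+O(\tau)$ and, more precisely,
\[
R=\Big(1+\frac ZS+\frac{\hat s}{S\hat S}\Big)^{-1}
=1-\frac ZS+\frac{Z^2-\hat s}{S^2}+O\Big(\frac{(n\tau)^3}{S^3}\Big).
\]
The variable $1-Z/S+(Z^2-\hat s)/S^2$ has mean $1$ and second moment $O(1)$. By the Cauchy--Schwarz inequality, its contribution outside $\cG$ is $O(n^{-d-1})$. Therefore
\begin{equation}\label{eq:R}
S\,\big|\E[R\mathbf 1_{\cG}]-1\big|=O\big((n\tau)^3/S^2+1/n\big)=\tO(1/\sqrt n).
\end{equation}

Write $w_i(T^*)=G_i+\xi_i$ with $G_i=G_{i,T^*}(x_i)$. Here $\xi_i$ has mean $0$ and variance $O(1)$, and $0\le G_i\le S$ because $\sum_jG_j=S$. On $\cG$,
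\[Sv_i=R\,\big(G_i+\xi_i+O(\tau)\big).\]
The first term contributes $G_i+\tO(1/\sqrt n)$ to the expectation, by \eqref{eq:R}. The second contributes $\E[(R-1)\xi_i\mathbf 1_{\cG}]+\E[\xi_i\mathbf 1_{\cG}]=O(\tau)$, and so does the third. The complement of $\cG$ contributes at most $Sn^{-2d-2}$. Thus $S\,\E v_i=G_i+\tO(1/\sqrt n)$, which is the formula for $\cB_i$. The bound on $\alpha$ follows from $\gamma_i\ge0$.

\paragraph{Part (ii).} Write $\alpha^*=\alpha^*(x)$. Assume that $\alpha^*>0$ and that $\alpha(\cM,\cdot)\le\alpha^*$ on all datasets differing from $x$ in at most $2r$ counts. Otherwise there is nothing to prove.

Let district $i_0$ attain $\alpha^*$. Since $\gamma_{i_0}(T^*)>0$, Lemma~\ref{lem:env}(ii) gives $f_{i_0}(x_{i_0})<T^*+W/(q-1)=O(1)$. Give the count $x_{i_0}$ to $r$ other districts of the same class. Call the resulting dataset $x^0$, and call these $r+1$ districts the \emph{copies}.

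Choose $J=O(\log n)$ with $Wlq^{-l}\le1/n$ for all $l>J$. Let $\cX_j$ be the finite set of datasets reachable from $x^0$ in at most $j$ steps, where a step adds at most $J$ people to one district. Define the worst underpayment
\[
t_j=\max_{x'\in\cX_j}\max_i\big(-\cB_i(\cM,x')\big).
\]
Then $0\le t_0\le\dots\le t_r\le\alpha^*$, so $t_{j+1}\le t_j+\alpha^*/r$ for some $j<r$. Fix $x'\in\cX_j$ attaining $t_j$, and put $T=t_{j+1}=O(1)$.

For every district $i$ and $0\le l\le J$, the dataset $x''$ obtained by adding $l$ people to district $i$ of $x'$ lies in $\cX_{j+1}$. Hence $S(x'')\mu_i(x'')\ge(f_i(x'_i+l)-T)_+$. Using \eqref{eq:dp}, the bound $S(x'')\le S(x')+WJ$, and the choice of $J$,
\begin{equation}\label{eq:force}
\big(S(x')+WJ\big)\,\mu_i(x')\ge\max_{0\le l\le J}q^{-l}\big(f_i(x_i'+l)-T\big)_+\ge G_{i,T}(x'_i)-\frac1n .
\end{equation}
Summing over $i$ gives $F_{x'}(T)\le WJ+1$. Since $x'$ and $x$ differ in at most $2r$ counts, $F_x(T)\le O(r+\log n)$. Lemma~\ref{lem:root} and $r\le\sqrt n$ then give $T\ge T^*-O(1/r)$.

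Some copy $i$ is untouched in $x'$. For this district, $G_{i,T}(x'_i)=O(1)$. Since $S(x')\ge\delta n-r$, inequality \eqref{eq:force} yields $S(x')\mu_i(x')\ge G_{i,T}(x'_i)-O(\log n/n)$. Therefore
\[
\alpha(\cM,x')\ge\cB_i(\cM,x')+t_j\ge\gamma_{i_0}(T)-O(1/r)\ge\alpha^*-O(1/r).\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:cop}}

\paragraph{Upper bound.} Let $n^e_{c,a}$ be the true number of districts of class $c$ and count $a$ in half $e$. Both $n^e_{c,a}$ and $\hat n^e_{c,a}$ are sums of independent bounded variables, and both have mean $n_{c,a}/2$. Hence
\[
\Delta=L\sum_{e}\sum_c\sum_{a<L}\Big(\big|n^e_{c,a}-\tfrac12n_{c,a}\big|+\big|\hat n^e_{c,a}-\tfrac12n_{c,a}\big|\Big)
\]
has expectation $O(L^2\sqrt n)$. Computing $U(A)$ or $V(A)$ from either $n^e$ or $\hat n^e$ gives half of its true value, up to $O(\Delta)$, uniformly in $A$. It follows that $\max\{U(\hat A^e),V(\hat A^e)\}\le c^*(x)+O(\Delta)$ for $e=1,2$.

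Let $G_i=g_i^{\hat A^e}(x_i)$, where $e$ is the half not containing $i$. Put $U'=\sum_i(G_i-f_i(x_i))_-$ and $V'=\sum_i(G_i-f_i(x_i))_+$. Adding the contributions of the two halves gives
\[\max\{U',V'\}\le c^*(x)+O(\Delta).\]
Condition on the coins and on the noise in one half. The variables $w_i$ of the other half are then independent, with means $G_i$ and variances $O(L^2)$. Hence $\E w_i=\E G_i$ and $\E|\sum_i(w_i-G_i)|=O(L\sqrt n)$.

Write $S=S(x)$. Normalization gives $\sum_i(w_i-Sv_i)_+=(\sum_iw_i-S)_+$, and $\sum_iG_i-S=V'-U'$. By subadditivity of $(\cdot)_+$ and Jensen's inequality,
\begin{align*}
\CoP(\pi_{\CoP},x)&\le\sum_i\big(f_i(x_i)-\E G_i\big)_++\E\sum_i(w_i-Sv_i)_+\\
&\le\E\big[U'+(V'-U')_+\big]+O(L\sqrt n)\\
&=\E\max\{U',V'\}+O(L\sqrt n)\le c^*(x)+O(L^2\sqrt n).
\end{align*}
This argument does not use the bound on the population, so it applies throughout $\cN(x)$. The value $c^*$ is invariant under permutations within classes, and it changes by $O(L)$ when one count changes. Thus $\OPT_{\CoP}(x)\le c^*(x)+\tO(\sqrt n)$.

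\paragraph{Lower bound.} Let $\cM$ be $\epsilon$-DP with cost of privacy at most $\beta$ on $\cN(x)$. Let $I_c$ be the set of districts of class $c$ with $x_i<L$, and let $I=\bigcup_cI_c$. Form a random dataset $X$ by redrawing each count in $I_c$ independently from the empirical distribution of $x$ on $I_c$.

By Hoeffding's inequality, with probability at least $1-n^{-d}$ each of the $kL$ numbers $n_{c,a}$ changes by $O(\sqrt{n\log n})$. In that event $X\in\cN(x)$. In any event $\CoP(\cM,X)\le S(X)=O(n^d)$. So $\E\,\CoP(\cM,X)\le\beta+O(1)$. Also, $\E S(X)=S(x)$ and $\E|S(X)-S(x)|=O(L\sqrt n)$.

Let $X^{i\to a}$ be $X$ with its $i$th count set to $a$. For nonempty $I_c$, define
\[
g_c(a)=\frac{S(x)}{|I_c|}\sum_{i\in I_c}\E\,\mu_i(X^{i\to a})\qquad(a\in\NN).
\]
By \eqref{eq:dp}, $g_c(a+1)\le qg_c(a)$. Independence and Jensen's inequality give, for either choice of sign,
\begin{align*}
\sum_c\sum_{i\in I_c}\big(g_c(x_i)-f_i(x_i)\big)_\pm
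&\le\E\sum_{i\in I}\big(S(x)\mu_i(X)-f_i(X_i)\big)_\pm\\
&\le\E\,\CoP(\cM,X)+\E|S(X)-S(x)|\le\beta+O(L\sqrt n).
\end{align*}
By Lemma~\ref{lem:env}(iv), each $g_c$ can be replaced by some $(f_i)_{A_c}$ without increasing either sum on the left. Take $A_c=0$ if $I_c$ is empty.

Now raise every $A_c<1/n$ to $1/n$. This does not increase any underpayment. In a class whose parameter was raised, overpayment occurs only at counts below the constant $m$ of Lemma~\ref{lem:env}(i), and it is at most $q^m/n$ per district. Districts outside $I$ now contribute nothing to $U$ or $V$. Hence $c^*(x)\le\beta+O(L\sqrt n)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(c)}

Choose $b\ge1$ with $f(b)^2<f(b-1)f(b+1)$. Then $f(b-1)>0$. Define $\epsilon$ by
\[q=f(b+1)/f(b)>f(b)/f(b-1)\ge1 .\]
The numerator of $Df(b)$ is $f(b)/q-f(b-1)$, so $Df(b)<0$. Let $Q=\{b-1,b,b+1\}$. Every $x\in Q^n$ is dense.

\emph{A tailored mechanism.} Put $g(a)=f(b-1)$ for $a\le b-1$, and $g(a+1)=\min\{qg(a),f(a+1)\}$ for $a\ge b-1$. Then $g=f$ on $Q$, and $g(a)\le g(a+1)\le qg(a)$. The difference $f-g$ is bounded: from $b-1$ onward, at $j$ steps after the last point of equality, it lies in $[0,\,Wj-(q^j-1)]$.

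Give the whole budget to district $i$ with probability proportional to $g(x_i)$. Adding a person multiplies each numerator, and the denominator, by a factor in $[1,q]$. This mechanism is therefore $\epsilon$-DP. Its bias at $x'$ has $\ell_1$ norm at most $2\sum_i|g(x_i')-f(x_i')|$. Hence $\OPT_{\CoP}(x)=\tO(\sqrt n)$ for all $x\in Q^n$.

\emph{Post-processings.} Let $\cM$ be any post-processing of the raw counts. Let $X$ be uniform on $Q^n$, let $\bar S=\E S(X)$, and put $\bar g(a)=\frac{\bar S}n\sum_i\E\,\mu_i(X^{i\to a})$. Then $\bar g(a)=\E\,u(a+\eta_1)$ for a bounded function $u\ge0$, so $D\bar g(b)\ge0$. Since $Df(b)$ is a negative constant, $\sum_{a\in Q}|\bar g(a)-f(a)|=\Omega(1)$. By Jensen's inequality,
\[
2\,\E\,\CoP(\cM,X)\ge\frac n3\sum_{a\in Q}|\bar g(a)-f(a)|-\E|S(X)-\bar S|=\Omega(n).\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:hier}}

\paragraph{Upper bounds.} Assume $S=S(x)>0$, and let $P$ be the vector of lawful shares. For BL, the estimated entitlements are within $2\|\eta\|_1$ of the true ones in $\ell_1$. Hence $S\|v-P\|_1\le4\|\eta\|_1$, which has expectation $O(n/\epsilon)$. If $(\tx)_+=0$, this inequality holds for any output.

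For any estimate $\hat S$ of $S$, let $v$ be the projection onto the simplex of $y=(\omega_i\tx_i/\hat S)_i$, with an arbitrary output if $\hat S\le0$. The projection has the form $v_i=(y_i-t)_+$. Since $P$ lies in the simplex, $|t|\le\|y-P\|_\infty$, so $\|v-P\|_\infty\le2\|y-P\|_\infty$. If $|\hat S-S|\le S/2$, then $S\|y-P\|_\infty\le4\|\eta\|_\infty+2|\hat S-S|$. Otherwise $S\|v-P\|_\infty\le S\le2|\hat S-S|$. Therefore
\[\alpha=O\big(\E\|\eta\|_\infty+\E|\hat S-S|\big).\]
PoS uses $\hat S=\sum_i\omega_i\tx_i$, which gives $O(\sqrt n/\epsilon)$. A tailored mechanism spends half of its budget on the counts and half on $S$, which has sensitivity at most $2$. This gives $O(\log n/\epsilon)$.

\medskip
In the lower bounds, suppose that $\alpha\le\beta$ for all $\omega$ and $x$. Label the districts $0,\dots,n$, which affects only the constants. District $0$ has weight $1$ and count $N$. Its expected share is within $\beta/N$ of its lawful share.

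\paragraph{Tailored.} Take unit weights, $N=\lfloor2\beta\rfloor+1$, and all other counts zero. Some district $j\ge1$ has expected share at most $\beta/(Nn)\le1/(2n)$. After $N$ people are added to it, its expected share is at least $(N-\beta)/(2N)>1/4$. By \eqref{eq:dp}, $q^N>n/2$, so $\beta=\Omega(\log n/\epsilon)$.

\paragraph{Plug-in.} Let $m=\lceil1/\epsilon\rceil$ and $N=nm$. Draw $x_1,\dots,x_n$ independently and uniformly from $\{0,m\}$. Let $u$ be the release normalized to sum to one, let $p=x/\|x\|_1$, and write $u_H=\sum_{j\in H}u_j$.

Start from unit weights and double those in a set $H\subseteq\{1,\dots,n\}$. The plug-in share of district $0$ drops by $u_0u_H/(1+u_H)$. So for every $x$ and every $H$,
\[
\Big|\E\frac{u_0u_H}{1+u_H}-\frac{p_0p_H}{1+p_H}\Big|\le\frac{2\beta}N .
\]
Apply this to the sets $H_0$ and $H_m$ of districts $j\ge1$ with counts $0$ and $m$, and average over $x$. Since $p_{H_0}=0$, $p_0\ge1/2$, and $p_{H_m}\ge m|H_m|/(2N)$,
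\[
\E[u_0u_{H_0}]\le\frac{4\beta}N,\qquad\E[u_0u_{H_m}]\ge\frac{nm}{16N}-\frac{2\beta}N .
\]
On the other hand, \eqref{eq:dp} and $q^m\le e^2$ give
\[
\E[u_0u_{H_m}]=\frac12\sum_{j\ge1}\E[u_0u_j\mid x_j=m]\le\frac{e^2}2\sum_{j\ge1}\E[u_0u_j\mid x_j=0]=e^2\,\E[u_0u_{H_0}].
\]
Hence $\beta=\Omega(nm)=\Omega(n/\epsilon)$.

\paragraph{General-purpose.} Let $\ell=100$, $p=1/(13\epsilon\sqrt{n\ell})$, and $\nu=pn$. For large $n$, $p\le1/2$ and $\nu\ge1$. Choose an integer $N$ with $80\nu\le N\le e^{\ell/20}\nu$. Suppose, for a contradiction, that $\beta\le\nu/10$.

Draw $s\in\{\pm1\}^n$ uniformly and set $\omega_j=(3+s_j)/2$. Given $s$, the counts $x_1,\dots,x_n$ are independent Bernoulli variables. Their means are $p$ under the law $\mathbb P_0$ and $p(1+s_j)$ under the law $\mathbb P_1$. Let $Y$ be the release, let $u(s,Y)=N\,\E[1-v_0\mid s,Y]\in[0,N]$, and let $Z=\sum_{j\ge1}\omega_jx_j$. Then $\E[u\mid s,x]$ is within $\beta$ of $NZ/(N+Z)$, which lies in $[Z-Z^2/N,\,Z]$.

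Under $\mathbb P_0$, $Z$ has mean $1.5\nu$. Under $\mathbb P_1$, $Z$ is twice a $\mathrm{Binomial}(n,p)$ variable, so it has mean $2\nu$ and second moment at most $8\nu^2$. Thus
\begin{equation}\label{eq:gap}
\E_0u\le1.6\nu,\qquad\E_1u\ge1.8\nu .
\end{equation}

Put $\zeta_j=(x_j-p)/(1-p)$. The likelihood ratio of $(s,Y)$ between the two laws is
\[\Lambda=\E_0\Big[\prod_j(1+s_j\zeta_j)\,\Big|\,s,Y\Big],\]
and every factor is non-negative. Under $\mathbb P_0$, $s$ is independent of $(x,Y)$. By privacy and Bayes' rule,
\[\mathbb P_0[x_j=1\mid Y,x_1,\dots,x_{j-1}]\in[p/q,\,pq].\]
The corresponding conditional mean of $\zeta_j$ is therefore at most $4\epsilon p$ in absolute value.

Fix $Y$, and write $\Lambda^\ell$ as an expectation over $\ell$ independent draws of $x$ from its posterior. Condition on the first $j-1$ coordinates of $s$ and of all the draws. The product of the $\ell$ factors with index $j$ then has expectation
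\[
\E_{s_j}\prod_{t=1}^\ell(1+s_j\theta_t)\le\cosh\Big(\sum_t\theta_t\Big)\le\exp(8\ell^2\epsilon^2p^2),
\]
for some numbers $|\theta_t|\le4\epsilon p$. Applying this for $j=n,\dots,1$ gives
\[(\E_0\Lambda^\ell)^{1/\ell}\le\exp(8n\ell\epsilon^2p^2)=e^{8/169}\le e^{1/20}.\]
By H\"older's inequality and $0\le u\le N$,
\[
\E_1u=\E_0[u\Lambda]\le N^{1/\ell}(\E_0u)^{1-1/\ell}e^{1/20}\le1.6\,e^{1/10}\nu<1.8\nu .
\]
This contradicts \eqref{eq:gap}. Hence $\beta>\nu/10=\Omega(\sqrt n/\epsilon)$. \qed

\subsection{Proofs of Example~\ref{ex:pos} and Proposition~\ref{prop:convex}}

\begin{proof}[Proof of Example~\ref{ex:pos}]
The choice $A=1/n$ gives $c^*(x)\le1/2$, so Theorem~\ref{thm:cop} gives the bound for $\pi_{\CoP}$.

When $\hat S=\sum_i\tx_i$ is positive, PoS outputs $(\tx_i-T)_+/\hat S$, where $T$ solves $\sum_i[(\tx_i-T)_+-\tx_i]=0$. Evaluate this nonincreasing sum at a large constant $T_1$. An empty district contributes $\E(\eta_1-T_1)_+\le1/4$ in expectation, and a full district contributes at most $-1$. By Chebyshev's inequality, with probability $1-o(1)$, one has $T\le T_1$, $0<\hat S\le2S$, and $\sum_{i:x_i=0}(\eta_i-T_1)_+=\Omega(n)$. The empty districts are therefore overpaid by $\Omega(n)$ in total.
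\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
By \eqref{eq:dp}, $g(a+1)\le qg(a)$. Since $f_i$ is concave, $h=(f_i-T)_+$ is log-concave for every real $T$. Let $\bar g_T=h_A$, with $A$ as in Lemma~\ref{lem:env}(iv). Each value $\bar g_T(a)$ is continuous in $T$. It lies between $g(a)$ and $h(a)$, and hence, as $g\ge0$, between $g(a)$ and $f_i(a)-T$.

On the support of $X_i$, $\bar g_T\ge g$ for very negative $T$ and $\bar g_T\le g$ for large $T$. So some $T$ gives $\E\bar g_T(X_i)=\E g(X_i)$. Take $\bar g=\bar g_T$. The payment $D\bar g(\tx_i)$ is non-negative and has conditional mean $\bar g(X_i)$.

Let $\lambda$ be a subgradient of $\varphi$ at $-T$. The convex function $\psi(t)=\varphi(t)-\lambda t$ is minimized at $-T$, and $\bar g-f_i$ lies between $g-f_i$ and $-T$. Thus $\psi(\bar g-f_i)\le\psi(g-f_i)$ pointwise. The linear terms cancel in expectation, which proves the claim.
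\end{proof}

\end{document}
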